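\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Dd}{\Delta_\delta}

\begin{document}

\title{A Sharp Lower Bound on Chattering in Nonlocal Fractional Control Problems of Sobolev Type with Mixed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relaxation theorems provide a solution of a convexified control problem and minimizing sequences whose controls converge weakly. We ask when they can be improved to existence for the nonconvex problem and to strong convergence. We consider minimax problems of Sobolev type and order $0<\alpha<1$, with regular control-affine data, a small multipoint nonlocal term, and finitely many state-dependent control values. Under a sector condition involving the adjoint state, a solution of the nonconvex problem cannot switch away from the nonlocal nodes. For a class of on--off controls, which includes proportional removal at a given price, the condition reduces to a sign that is independent of the drift and of the state cost. For one sign, both improvements hold. For the other, a relaxed optimal control that passes between off and on, in a fixed interior interval without nodes, must chatter for a time of order at least $\eps^{1/\alpha}$, $\eps^2/\log^2(2/\eps)$ or $\eps^{1/(1-\alpha)}$, according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. Here $\eps$ measures the dependence of the constraint on the state. A scalar example attains all three orders. It has no optimal on--off control for small $\eps>0$, although it has one when $\eps=0$ or $\alpha=1$.
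\end{abstract}

\section{Introduction}

Fractional differential equations describe systems with memory, and their actuators often have only a few settings. The effect of a setting usually depends on the state: an open valve or an active treatment removes an amount proportional to what is present. This leads to nonconvex mixed constraints $u(t)\in U(t,x(t))$. The corresponding optimal control problem $(P)$ is studied through a convexified problem $(RP)$. We say that a relaxed control \emph{chatters} at the times when its value is not one of the permitted settings, since at those times it can only be imitated by rapid switching.

Relaxation theorems for fractional systems were given by Liu, Liu and Fu \cite{LLF}. Debbouche, Nieto and Torres \cite{DNT} considered Sobolev type equations with nonlocal conditions, several controls and a maximum of several functionals. The conclusions in these works are that $(RP)$ has a solution and that this solution is the limit of a minimizing sequence of $(P)$, with weak convergence of the controls. For ordinary differential equations more is often true. Some nonconvex problems have solutions for structural reasons, such as concavity in the state \cite{CC}. In many others the switching function crosses zero transversally, so that the relaxed optimal control does not chatter. Weak convergence to a control with extreme values is then strong \cite{Vis}. Controls of bang-bang type also appear in the fractional literature \cite{Mat,SST}, where maximum principles \cite{BB,LY} and second order necessary conditions \cite{BF,YM} are available.

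We show that memory and mixed constraints together obstruct such improvements, at every order $0<\alpha<1$. We work with the regular control-affine problems of Section~\ref{sec:2}. A typical case is
\[
{}^CD^\alpha x=F(t,x)-w\,\Pi x,\qquad w(t)\in\{0,1\},\qquad
\int_0^1\big(q(t,x)+c(t)w\big)\,dt\longrightarrow\inf,
\]
with a fixed initial value and a bounded projection $\Pi$. If $c>0$, then every relaxed optimal control is continuous on $(0,1)$, for all $F$ and $q$ satisfying our hypotheses. Hence $(P)$ is solvable only if $w\equiv0$ or $w\equiv1$ solves $(RP)$. If $c<0$, then $(P)$ is always solvable. Our main result is a lower bound for the duration of the chattering that replaces a switch, together with an example showing that its order is optimal.

The reason is that a jump of the control creates one-sided cusps of order $\alpha$ in the state and in the adjoint state. Under a mixed constraint both cusps enter the switching function. For $\alpha=1$ they combine into a smooth term. For $\alpha<1$ they form a Riesz potential, which dominates the other terms and may have the wrong sign for the jump.

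The closest earlier result known to us concerns free boundaries. Allen, Lindgren and Petrosyan \cite{ALP} proved that the phases are separated in the two-phase obstacle problem for $(-\Delta)^s$, $s\le1/2$. For one control, the principal part of our optimality system with frozen coefficients is that problem, with $s=\alpha/2$. Their proof uses an extension, monotonicity formulas and blow-ups. We have to handle remainders that depend on the unknown control, nonsymmetric couplings between controls, and the dependence on a small parameter, and we use finite differences instead. Comparing a solution with its translates is a standard device for obstacle problems; see \cite{Sil} for the fractional case. The existence half of Theorem~\ref{thm:sign} adapts the use of high-frequency second variations in bilinear control \cite{MNP}. To our knowledge, neither the obstruction to switching under mixed constraints nor the chattering bound has been obtained before.

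Section~\ref{sec:2} states the problems and the hypotheses. Section~\ref{sec:3} derives an expansion of the switching function. Section~\ref{sec:4} treats coupled controls with finitely many values. Section~\ref{sec:5} contains the lower bound, the sign rule and the example, and Section~\ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

Let $0<\alpha<1$ and $I=[0,1]$. Fix nodes $0<t_1<\dots<t_m\le1$, where $m=0$ is allowed, and put $I^\circ=(0,1)\setminus\{t_1,\dots,t_m\}$. Consider
\begin{gather}
L\,{}^CD^\alpha[Mx(t)]+Ex(t)=f(t,x(t))+\sum_{i=1}^rB_iu_i(t),\qquad u_i(t)\in U(t,x(t)),\label{eq:sob}\\
x(0)+h(x(t_1),\dots,x(t_m))=x_0,\notag
\end{gather}
where ${}^CD^\alpha$ is the Caputo derivative. Here $X,Y,Z,T$ are real Banach spaces. The linear operators $L:D(L)\subset Z\to Y$ and $M:D(M)\subset X\to Z$ are bijective with bounded inverses, $E:D(E)\subset X\to Y$ is closed with $D(M)\subset D(E)$, and $B_i\in\mathcal L(T,Y)$. The space $V=D(M)$ with the norm $\|Mx\|_Z$ is a Banach space. The operators $M^{-1}L^{-1}:Y\to V$ and $E:V\to Y$ are bounded, the latter by the closed graph theorem. We take $x_0\in V$.

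Suppose first that $U(t,x)=\{0,b(t,x)\}$ with $b\neq0$, and write $u_i=w_ib$. Then \eqref{eq:sob} becomes ${}^CD^\alpha x=\Phi(t,x,w)$ in $V$, where
\[
\Phi(t,x,w)=F(t,x)+\sum_{i=1}^nw_iG_i(t,x),\qquad w\in W,
\]
with $n=r$, $W=\{0,1\}^r$, $F=M^{-1}L^{-1}(f-Ex)$ and $G_i=M^{-1}L^{-1}B_ib$. If $U$ has finitely many branches, the same form is obtained by introducing one indicator variable for each control and each branch. We therefore let $W\subset\R^n$ be any nonempty finite set.

Functions on $I$ are extended by zero. Put $\gamma(t)=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$, $\gamma(t)=0$ for $t\le0$, and
\[
I_\pm v(t)=\int_\R\gamma(\pm(t-s))v(s)\,ds,\qquad R=I_++I_-,\qquad \Dd v(t)=v(t+\delta)-v(t).
\]
Let $\cW$ be the set of measurable maps $I\to\operatorname{conv}W$. The trajectory $x_w\in C(I,V)$ of $w\in\cW$ is defined by
\begin{equation}\label{eq:state}
x=x_0-h(x(t_1),\dots,x(t_m))+I_+\Phi(\cdot,x,w)\quad\text{on }I.
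\end{equation}
For $k=1,\dots,r$, let
\[
J_k(w)=\int_Ig_k(t,x_w,w)\,dt,\qquad g_k(t,x,w)=q_k(t,x)+\sum_{i=1}^nc_{ki}(t,x)w_i .
\]
We study the problems
\begin{align}
&\max_kJ_k(w)\longrightarrow\inf,\qquad w\in\cW,\quad w(t)\in W\ \text{a.e.},\tag{$P$}\\
&\max_kJ_k(w)\longrightarrow\inf,\qquad w\in\cW.\tag{$RP$}
\end{align}
For $U=\{0,b\}$, the functionals of \cite{DNT} are those with $c_{ki}=0$ for $k\ne i$. Our $(RP)$ is then the relaxation defined there, because the bipolar of a function on two points is its affine interpolant.

The following hypotheses are in force throughout. We write $E_\alpha$ for the Mittag-Leffler function.
\begin{itemize}
\item[(H1)] The maps $F,G_i:I\times V\to V$, $q_k,c_{ki}:I\times V\to\R$ and $h:V^m\to V$ are Fr\'echet differentiable in the state variables. These maps and their state derivatives are Lipschitz on bounded sets, jointly in all variables.
\item[(H2)] We have $\|\Phi_x(t,x,w)\|\le K_1$ on $I\times V\times W$, the map $h$ is $K_2$-Lipschitz for the maximum norm on $V^m$, and $K_2E_\alpha(K_1)<1$.
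\end{itemize}

\begin{remark}
The controls may enter nonlinearly in \cite{DNT}, but in that generality the two problems need not have the same value. For ${}^CD^\alpha x=|u|$, $x(0)=0$, $U=\{-1,1\}$ and the cost $\int_Ix\,dt$, the original value is $1/\Gamma(2+\alpha)$ and the convexified value is $0$. We therefore keep the controls affine and prove the relaxation statement that we need.
\end{remark}

For $0<\delta\le1$ and $0<\eps\le1$, define
\[
\omega(\delta)=\delta\int_\delta^2\sigma^{2\alpha-2}d\sigma,\qquad
\ell_\alpha(\eps)=\begin{cases}\eps^{1/\alpha},&\alpha<1/2,\\ \eps^2/\log^2(2/\eps),&\alpha=1/2,\\ \eps^{1/(1-\alpha)},&\alpha>1/2.\end{cases}
\]
In the three cases, $\omega(\delta)$ is comparable to $\delta^{2\alpha}$, $\delta\log(2/\delta)$ and $\delta$. Consequently,
\begin{equation}\label{eq:omega}
\delta+\delta^{2\alpha}\le C\omega(\delta),\qquad \int_0^\delta\omega(s)s^{-1-\alpha}ds\le C\omega(\delta)\delta^{-\alpha}.
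\end{equation}
Moreover, if $\omega(\delta)\delta^{-\alpha}$ is at least (at most) a constant multiple of $\eps$, then $\delta$ is at least (at most) a constant multiple of $\ell_\alpha(\eps)$.

We write $\|v\|_{(s)}^2=\int_\R|\theta|^{2s}|\hat v(\theta)|^2d\theta$, where $\hat v(\theta)=\int e^{-\ii\theta t}v(t)\,dt$. The next lemma collects standard facts.

\begin{lemma}[see \cite{BCD,SKM}]\label{lem:known}
\leavevmode
\begin{itemize}
\item[(1)] The Fourier multiplier of $I_\pm$ is $|\theta|^{-\alpha}e^{\mp\ii\pi\alpha\operatorname{sgn}(\theta)/2}$. In particular, $\int vI_+v>0$ for every nonzero bounded real $v$ with compact support.
\item[(2)] There is $b_\alpha>0$ such that, for $v\in C_c^\infty(\R)$ and $z=Rv$,
\[
v(t)=b_\alpha\int_0^\infty\big(2z(t)-z(t+s)-z(t-s)\big)s^{-1-\alpha}ds.
\]
\item[(3)] For $z\in\dot H^{\alpha/2}(\R)$, the number $\|z\|^2_{(\alpha/2)}$ is a constant multiple of $\iint|z(t)-z(s)|^2|t-s|^{-1-\alpha}ds\,dt$. Hardy's inequality $\int|z(t)|^2|t-\tau|^{-\alpha}dt\le C\|z\|_{(\alpha/2)}^2$ holds for all $\tau\in\R$.
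\item[(4)] Let $0\le y\in L^1(I)$, let $b,K\ge0$, and let $\sigma$ be a finite nonnegative measure on $I$. If $y\le b+I_+\sigma+KI_+y$ a.e.\ on $I$, then $y\le bE_\alpha(K)+C_{\alpha,K}I_+\sigma$ a.e.\ on $I$. The same holds for $I_-$.
\end{itemize}
\end{lemma}

Item (4) is the singular Gronwall inequality. It follows by iteration, since the $j$th power of $I_+$ has the kernel $t^{j\alpha-1}/\Gamma(j\alpha)$.

\section{Auxiliary Results}\label{sec:3}

Constants, including those implicit in $O(\cdot)$, may depend on $\alpha$, $W$, the nodes, the intervals and cutoffs under consideration, and on bounds for the data and for the constants in (H1)--(H2). They do not depend on the control, unless we say so.

\begin{lemma}\label{lem:relax}
Equation \eqref{eq:state} has a unique solution for each $w\in\cW$, and these solutions are bounded in $C^{0,\alpha}(I,V)$. Each $J_k$ is weak$^*$ continuous on $\cW$. Problem $(RP)$ has a solution, and $\min(RP)=\inf(P)$. In particular, every solution of $(P)$ solves $(RP)$.
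\end{lemma}

\begin{proof}
Choose $K>K_1$ with $K_2E_\alpha(K)<1$, and let $e(t)=E_\alpha(Kt^\alpha)$, so that $e=1+KI_+e$. Then $K_2e(1)+K_1I_+e\le\vartheta e$, with $\vartheta=\max\{K_2e(1),K_1/K\}<1$. Hence the right side of \eqref{eq:state} is a $\vartheta$-contraction for the norm $\sup_t\|x(t)\|/e(t)$. This gives existence, uniqueness and a uniform bound. The H\"older bound follows because $I_+$ maps $L^\infty$ into $C^{0,\alpha}$. Comparing fixed points, we get
\begin{equation}\label{eq:stab}
\|x_{w'}-x_w\|_\infty\le C\Big\|I_+\sum_i(w_i'-w_i)G_i(\cdot,x_w)\Big\|_\infty .
\end{equation}
The set $\cW$ is weak$^*$ compact and metrizable. If $w'\to w$ weakly$^*$, the function on the right tends to zero at each $t$, as one sees by approximating $\gamma(t-\cdot)G_i(\cdot,x_w)$ in $L^1(I,V)$ by simple functions. By equicontinuity it tends to zero uniformly. Since $g_k$ is affine in $w$, the functional $J_k$ is weak$^*$ continuous. Finally, the $W$-valued controls are weak$^*$ dense in $\cW$: on each cell of a fine partition, the mean of $w$ is also the mean of a $W$-valued step function.
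\end{proof}

Fix $w\in\cW$ and $x=x_w$. Data written without arguments are evaluated along $(t,x(t),w(t))$. Define an operator on $C(I,V)$ by
\[
\cT y=-\sum_jH_jy(t_j)+I_+(\Phi_xy),\qquad H_j=D_jh(x(t_1),\dots,x(t_m)).
\]
It is a $\vartheta$-contraction for the norm used above.

\begin{lemma}\label{lem:adj}
For each $k$ there are $p^k\in L^1(I,V^*)$ and $\nu^k_j\in V^*$, with uniformly bounded norms, such that
\begin{equation}\label{eq:adj}
p^k=I_-(g_{k,x}+\Phi_x^*p^k)+\sum_j\gamma(t_j-\cdot)\nu_j^k .
\end{equation}
The function $p^k$ is uniformly bounded in $C^{0,\alpha}$ on compact subintervals of $I^\circ$. Put
\[
\varphi_i^k=c_{ki}+\langle p^k,G_i\rangle,\qquad a_i^k=c_{ki,x}+G_{i,x}^*p^k,\qquad Q^k_{ij}=\langle a_i^k,G_j\rangle .
\]
If $w+v\in\cW$ and $z=x_{w+v}-x$, then
\begin{equation}\label{eq:lin}
z=(\mathrm{Id}-\cT)^{-1}I_+\sum_iv_iG_i+O(\|v\|_\infty^2)\quad\text{in }C(I,V),
\end{equation}
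and
\begin{multline}\label{eq:incr}
J_k(w+v)-J_k(w)=\int_I\varphi^k\cdot v+\sum_i\int_Iv_i\langle a_i^k,z\rangle\\
+O\Big(\int_I(1+\|p^k\|)\|z\|^2+\max_j\|z(t_j)\|^2\Big).
\end{multline}
\end{lemma}

\begin{proof}
Consider the functionals
\[
\mu(y)=\int_I\langle\psi,y\rangle+\sum_j\langle\nu_j,y(t_j)\rangle,\qquad\psi\in L^1(I,V^*),\quad\nu_j\in V^*.
\]
The norm of $\mu$ is $\|\psi\|_{L^1}+\sum_j\|\nu_j\|$, so they form a closed subspace of $C(I,V)^*$. For $\zeta\in L^\infty(I,V)$, Fubini's theorem gives
\begin{equation}\label{eq:dual}
\mu(I_+\zeta)=\int_I\langle p,\zeta\rangle,\qquad p=I_-\psi+\sum_j\gamma(t_j-\cdot)\nu_j .
\end{equation}
Thus $\cT^*$ preserves this subspace, and the density of $\cT^*\mu$ is $\Phi_x^*p$. By the Neumann series, $\mu^k=(\mathrm{Id}-\cT^*)^{-1}(g_{k,x}\,dt)$ belongs to the subspace and has bounded norm. Let $p^k$ be associated with $\mu^k$ by \eqref{eq:dual}. The density of $\mu^k$ is $g_{k,x}+\Phi_x^*p^k$, which proves \eqref{eq:adj}. Lemma~\ref{lem:known}(4) yields $\|p^k(t)\|\le C(1+\sum_j\gamma(t_j-t))$. The density is therefore integrable on $I$ and locally bounded on $I^\circ$, and \eqref{eq:adj} gives the H\"older bound.

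By \eqref{eq:stab}, $\|z\|_\infty\le C\|v\|_\infty$. Taylor's formula gives
\[
(\mathrm{Id}-\cT)z=I_+\Big[\sum_iv_i(G_i+G_{i,x}z)+e_1\Big]+e_2,
\]
where $\|e_1(t)\|\le C\|z(t)\|^2$ and $e_2$ is a constant vector of norm at most $C\max_j\|z(t_j)\|^2$. This proves \eqref{eq:lin}. Apply $\mu^k$ to both sides. The left side becomes $\int_I\langle g_{k,x},z\rangle$, and the right side is evaluated by \eqref{eq:dual}. Inserting the result in the Taylor expansion of $g_k(t,x+z,w+v)$ gives \eqref{eq:incr}.
\end{proof}

For a probability vector $\lambda\in\R^r$, let $p,\varphi,a_i,Q,c_i,q$ denote the averages of $p^k,\varphi^k,a_i^k,Q^k,c_{ki},q_k$ with weights $\lambda_k$. The switching function $\varphi$ and the $n\times n$ matrix $Q$ are locally $\alpha$-H\"older on $I^\circ$. We call $\lambda$ a \emph{multiplier} for $w$ if $\int_I\varphi\cdot(w'-w)\ge0$ for all $w'\in\cW$, or equivalently if
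\begin{equation}\label{eq:min}
\varphi(t)\cdot w(t)=\min_{w'\in W}\varphi(t)\cdot w'\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:mult}
Every solution of $(RP)$ has a multiplier.
\end{lemma}

\begin{proof}
The vectors $(\int_I\varphi^k\cdot(w'-w))_{k\le r}$, $w'\in\cW$, form a convex set. This set misses the open negative orthant. Otherwise, by \eqref{eq:incr}, a small step from $w$ towards some $w'$ would decrease every $J_k$. Separating the two sets gives $\lambda$.
\end{proof}

The next lemma is the basis of our results on switching. It requires no regularity of $w$, and its remainder is $o(\delta^\alpha)$ because $\alpha<1$.

\begin{lemma}\label{lem:exp}
Let $\Lambda\subset I^\circ$ be a compact interval. Uniformly for $t\in\Lambda$ and small $\delta>0$,
\begin{equation}\label{eq:exp}
\Dd\varphi(t)=Q(t)\,\Dd I_+w(t)+Q(t)^\top\Dd I_-w(t)+O(\omega(\delta)).
\end{equation}
If $\chi$ is smooth and supported in $\Lambda$, then also
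\begin{equation}\label{eq:cut}
\chi(t)\,\Dd I_\pm w(t)=I_\pm(\chi\Dd w)(t)+O(\omega(\delta)).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda'\subset I^\circ$ be a compact interval containing $\Lambda$ in its interior. Suppose that $v$ is a bounded scalar function on $I$, and that the Banach-valued function $y$ is integrable on $I$ and $\alpha$-H\"older on $\Lambda'$. We claim that
\begin{equation}\label{eq:comm}
\Dd I_\pm(vy)(t)=y(t)\,\Dd I_\pm v(t)+O(\omega(\delta)),\qquad t\in\Lambda.
\end{equation}
Indeed, the error equals
\[
\int_I\big[\gamma(\pm(t+\delta-s))-\gamma(\pm(t-s))\big]\,(y(s)-y(t))\,v(s)\,ds .
\]
The region $|s-t|\le2\delta$ contributes $O(\delta^{2\alpha})$. Elsewhere the bracket is $O(\delta|t-s|^{\alpha-2})$. So the rest of $\Lambda'$ contributes $O(\delta\int_{\delta}^1\sigma^{2\alpha-2}d\sigma)$, and $I\setminus\Lambda'$ contributes $O(\delta)$. This proves \eqref{eq:comm}. Taking $v=1$ on $I$ shows in particular that $\Dd I_\pm y=O(\omega(\delta))$ on $\Lambda$.

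We apply these estimates to \eqref{eq:state} and to the average of \eqref{eq:adj}, in which $I_-$ acts on $q_x+F_x^*p+\sum_jw_ja_j$. The node terms are smooth on $\Lambda'$. We obtain
\[
\Dd x=\sum_jG_j\,\Dd I_+w_j+O(\omega(\delta)),\qquad
\Dd p=\sum_ja_j\,\Dd I_-w_j+O(\omega(\delta)).
\]
Both increments are $O(\delta^\alpha)$. Hence (H1) gives
\[
\Dd\varphi_i=\langle a_i,\Dd x\rangle+\langle\Dd p,G_i\rangle+O(\delta+\delta^{2\alpha}),
\]
and \eqref{eq:exp} follows. For \eqref{eq:cut}, take $y=\chi$ in \eqref{eq:comm} and note that $\Dd(\chi w)-\chi\Dd w$ is $O(\delta)$ and has bounded support.
\end{proof}

The first part of the last lemma is a form of the classical maximum principle for Riesz potentials.

\begin{lemma}\label{lem:max}
Let $v$ be a bounded real function with compact support, and let $z=Rv$.
\begin{itemize}
\item[(1)] Let $\eta>0$. If $v\le0$ a.e.\ on $\{z>\eta\}$ and $v\ge0$ a.e.\ on $\{z<-\eta\}$, then $|z|\le\eta$ on $\R$.
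\item[(2)] If $\|\Dd z\|_\infty\le B\omega(\delta)$ for $0<\delta\le1$, then $v$ has a continuous representative, and $\|\Dd v\|_\infty\le C_\alpha B\omega(\delta)\delta^{-\alpha}$ for $0<\delta\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $z$ is continuous and tends to zero at infinity. Let $v_\sigma$ and $z_\sigma=Rv_\sigma$ be the convolutions of $v$ and $z$ with a nonnegative mollifier supported in $[-\sigma,\sigma]$.

Suppose that $\max z>\eta$, and let $t_\sigma$ be a maximum point of $z_\sigma$. By uniform continuity, $z>\eta$ on $[t_\sigma-\sigma,t_\sigma+\sigma]$ for small $\sigma$. Thus $v_\sigma(t_\sigma)\le0$. But Lemma~\ref{lem:known}(2) gives $v_\sigma(t_\sigma)>0$. Hence $z\le\eta$, and the same argument for $-v$ proves (1).

Under the assumption of (2), Lemma~\ref{lem:known}(2) gives
\[
|\Dd v_\sigma|\le4b_\alpha B\Big(\int_0^\delta\omega(s)s^{-1-\alpha}ds+\omega(\delta)\int_\delta^\infty s^{-1-\alpha}ds\Big).
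\]
We conclude by \eqref{eq:omega} and the Arzel\`a--Ascoli theorem.
\end{proof}

\section{Absence of Switching for Multiple Control Systems}\label{sec:4}

In this section $W$ is any finite set and the controls may interact. Given a multiplier and $\tau\in I^\circ$, let $W_\tau$ be the set of minimizers of $w'\mapsto\varphi(\tau)\cdot w'$ on $W$. Let $S_\tau\subset\mathbb C^n$ be the complex span of $W_\tau-W_\tau$.

\begin{theorem}\label{thm:sector}
Let $w$ solve $(P)$, let $\lambda$ be a multiplier for $w$, and let $\tau\in I^\circ$. Suppose that
\begin{equation}\label{eq:sector}
\operatorname{Re}\big(e^{-\ii\pi\alpha/2}\,\bar\zeta^{\top}Q(\tau)\zeta\big)>0\qquad\text{for all }\zeta\in S_\tau\setminus\{0\}.
\end{equation}
Then $w$ is a.e.\ constant in a neighbourhood of $\tau$.
\end{theorem}

If $Q(\tau)$ is symmetric, then \eqref{eq:sector} says that it is positive definite on $S_\tau$. At $\alpha=1$ the left side would vanish for every real $\zeta$.

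\begin{proof}
\emph{Step 1: coercivity.} Let $\mathcal O=(\tau-\rho,\tau+\rho)$. Since $\varphi$ is continuous and $W$ is finite, \eqref{eq:min} gives $w(t)\in W_\tau$ a.e.\ on $\mathcal O$ if $\rho$ is small. Let $\xi$ be bounded, supported in $\mathcal O$, and valued in $S_\tau\cap\R^n$. By Plancherel's theorem and \eqref{eq:sector},
\[
\int\xi\cdot\big(Q(\tau)I_+\xi+Q(\tau)^\top I_-\xi\big)
=\frac2\pi\int_0^\infty\theta^{-\alpha}\operatorname{Re}\Big(e^{-\ii\pi\alpha/2}\,\overline{\hat\xi}^{\,\top}Q(\tau)\hat\xi\Big)d\theta
\ge2c_0\|\xi\|_{(-\alpha/2)}^2,
\]
where $c_0>0$. The constants in the rest of this proof may depend on $c_0$ and $\tau$.

Let $B=\chi_0(Q-Q(\tau))$, where $\chi_0$ is $1/\rho$-Lipschitz, equals $1$ on $\mathcal O$, and vanishes for $|t-\tau|\ge2\rho$. Then $|B|\le C\rho^\alpha$ and $|B(t)-B(s)|\le C\min\{|t-s|,\rho\}^\alpha$. Treating $|t-\tau|\le4\rho$ and $|t-\tau|>4\rho$ separately, we get
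\[
\int|B(t)-B(s)|^2|t-s|^{-1-\alpha}ds\le C\rho^{2\alpha}|t-\tau|^{-\alpha}.
\]
Lemma~\ref{lem:known}(3) now gives $\|Bz\|_{(\alpha/2)}\le C\rho^\alpha\|z\|_{(\alpha/2)}$, and likewise for $B^\top$. Since $\|I_\pm\xi\|_{(\alpha/2)}=\|\xi\|_{(-\alpha/2)}$, we can fix $\rho$ so small that
\begin{equation}\label{eq:coer}
\int\xi\cdot\big(QI_+\xi+Q^\top I_-\xi\big)\ge c_0\|\xi\|^2_{(-\alpha/2)}.
\end{equation}

\emph{Step 2: an estimate for differences.} Take $\chi\in C_c^\infty(\mathcal O)$ and $\xi=\chi\Dd w$, with $\delta$ small. Condition \eqref{eq:min} at $t$ and at $t+\delta$ gives $\Dd w\cdot\Dd\varphi\le0$ a.e. Multiply by $\chi^2$, integrate, and use Lemma~\ref{lem:exp} and \eqref{eq:coer}. This yields $\|\xi\|^2_{(-\alpha/2)}\le C\omega(\delta)\|\xi\|_{L^1}$. For $v=\chi w$, it follows that
\begin{equation}\label{eq:diff}
\|\Dd v\|^2_{(-\alpha/2)}\le C\omega(\delta)\|\chi\Dd w\|_{L^1}+C\delta^2 .
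\end{equation}

\emph{Step 3: iteration.} Fix $0<\beta<\min\{\alpha,1-\alpha\}$, so that $\omega(\delta)\le C\delta^{\alpha+\beta}$. Say that $s$ is admissible if $\int_\Lambda|\Dd w|=O(\delta^s)$ for every compact interval $\Lambda\subset\mathcal O$. Clearly $0$ is admissible. If $s\in[0,1]$ is admissible, the right side of \eqref{eq:diff} is $O(\delta^{\alpha+\beta+s})$. Hence
\[
\int_{1/\delta\le|\theta|\le2/\delta}|\hat v(\theta)|^2d\theta\le C\delta^{\beta+s}
\]
for all small $\delta$. Since $0<\beta+s<2$, summing over dyadic frequency intervals gives
\[
\|\Dd v\|_{L^2}^2\le C\delta^2+C\sum_{j\ge0}\min\{1,4^j\delta^2\}2^{-j(\beta+s)}\le C\delta^{\beta+s}.
\]
Because $w$ takes finitely many values, $|\Dd w|\le C|\Dd w|^2$. Choosing $\chi=1$ near $\Lambda$, we see that $s+\beta$ is admissible. After finitely many steps we reach an admissible $s>1$. Then $\delta^{-1}\Dd w\to0$ in $L^1_{\rm loc}(\mathcal O)$, so the distributional derivative of $w$ vanishes on $\mathcal O$.
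\end{proof}

\section{Main Results}\label{sec:5}

From now on $W=\{0,1\}^n$. Condition \eqref{eq:min} then says that $w_i=0$ a.e.\ on $\{\varphi_i>0\}$ and $w_i=1$ a.e.\ on $\{\varphi_i<0\}$. We begin with the lower bound.

\begin{theorem}\label{thm:lower}
Let $w$ solve $(RP)$, let $\lambda$ be a multiplier for $w$, and let $0<\eps\le1$. Let $\Lambda,\Lambda'\subset I^\circ$ be compact intervals, with $\Lambda$ in the interior of $\Lambda'$. Fix $i$, and suppose that at every zero of $\varphi_i$ in $\Lambda'$,
\begin{equation}\label{eq:pos}
Q_{ii}\ge\eps,\qquad Q_{ij}=Q_{ji}=0\quad(j\ne i).
\end{equation}
Then $w_i$ has a continuous representative on $\Lambda$, and
\begin{equation}\label{eq:mod}
|w_i(t+\delta)-w_i(t)|\le\frac C\eps\,\frac{\omega(\delta)}{\delta^\alpha}\qquad(t,t+\delta\in\Lambda,\ \delta>0).
\end{equation}
If $w_i$ takes both values $0$ and $1$ on $\Lambda$, then $1/4\le w_i\le3/4$ on an interval of length at least $C^{-1}\ell_\alpha(\eps)$. In that case every $W$-valued control is at $L^1$ distance at least $(4C)^{-1}\ell_\alpha(\eps)$ from $w$. The constant $C$ does not depend on $\eps$, $w$ or $\lambda$.
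\end{theorem}

\begin{proof}
Choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $\Lambda$ and supported in the interior of $\Lambda'$. For small $\delta$, put $\xi=\chi\Dd w_i$. Consider a point $t$ such that $\xi(t)\ne0$ and \eqref{eq:min} holds at $t$ and at $t+\delta$. Then $\xi(t)\Dd\varphi_i(t)\le0$. Also, $\varphi_i$ has a zero $t^*\in[t,t+\delta]$, since otherwise $w_i(t)=w_i(t+\delta)$.

Both $Q(t)-Q(t^*)$ and $\Dd I_\pm w(t)$ are $O(\delta^\alpha)$. We may therefore replace $Q(t)$ by $Q(t^*)$ in \eqref{eq:exp}. By \eqref{eq:pos} and \eqref{eq:cut},
\[
\Big|\frac{\chi(t)\Dd\varphi_i(t)}{Q_{ii}(t^*)}-R\xi(t)\Big|\le\eta:=\frac{C\omega(\delta)}\eps .
\]
Thus $\xi\le0$ a.e.\ on $\{R\xi>\eta\}$ and $\xi\ge0$ a.e.\ on $\{R\xi<-\eta\}$. Lemma~\ref{lem:max}(1) gives $|R\xi|\le\eta$ on $\R$. Since $\Dd(\chi w_i)-\xi$ is $O(\delta)$ and has bounded support,
\[
\|\Dd R(\chi w_i)\|_\infty\le C\eps^{-1}\omega(\delta).
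\]
The required smallness of $\delta$ depends only on the intervals. As $R(\chi w_i)$ is bounded, the estimate extends to all $\delta\le1$. Lemma~\ref{lem:max}(2) now proves \eqref{eq:mod}.

If $w_i$ takes the values $0$ and $1$ on $\Lambda$, there is a subinterval on which it stays in $[1/4,3/4]$ and whose endpoint values are $1/4$ and $3/4$. By \eqref{eq:mod}, its length $\delta$ satisfies $\omega(\delta)\delta^{-\alpha}\ge\eps/(2C)$. Hence $\delta$ is at least a constant multiple of $\ell_\alpha(\eps)$. On this subinterval, $w_i$ differs from both $0$ and $1$ by at least $1/4$.
\end{proof}

Condition \eqref{eq:pos} involves the unknown adjoint state. The following structure eliminates it.
\begin{itemize}
\item[(H3)] The prices $c_{ki}=c_{ki}(t)$ do not depend on $x$. There are real constants $\kappa_i$ such that $G_{i,x}G_i=-\kappa_iG_i$, and $G_{i,x}G_j=0$ for $i\neq j$.
\end{itemize}
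The condition on the fields holds for $G_i(x)=-\kappa_i\Pi_ix$, where the $\Pi_i$ are bounded projections with $\Pi_i\Pi_j=0$ for $i\ne j$. Examples are removal from a compartment, $G(x)=(-x_1,0,\dots,0)$, and transfer between compartments, $G(x)=(-x_1,x_1,0,\dots,0)$. Nothing beyond (H1)--(H2) is required of $F$, $q_k$ and $h$.

\begin{theorem}\label{thm:sign}
Assume {\rm(H1)--(H3)}.
\begin{itemize}
\item[(a)] Suppose that $\kappa_ic_{ki}(t)\ge\eps$ for all $k,i,t$, where $0<\eps\le1$. Then the conclusions of Theorem~\ref{thm:lower} hold for every solution of $(RP)$, every $i$, and every compact interval $\Lambda\subset I^\circ$. Problem $(P)$ is solvable if and only if $(RP)$ is solved by one of the finitely many $W$-valued controls that are constant on each component of $I^\circ$. If this is not the case, no minimizing sequence of $(P)$ has a subsequence converging in $L^1$.
\item[(b)] Suppose that $\kappa_ic_{ki}(t)<0$ for all $k,i,t$. Then every solution of $(RP)$ is $W$-valued. Thus $(P)$ is solvable, and every minimizing sequence of $(P)$ has a subsequence converging in $L^1$ to a solution.
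\end{itemize}
\end{theorem}

\begin{proof}
By (H3), for every probability vector $\lambda$ the matrix $Q$ is diagonal, and
\begin{equation}\label{eq:Q}
Q_{ii}=-\kappa_i\langle p,G_i\rangle=\kappa_i(c_i-\varphi_i).
\end{equation}

(a) By Lemma~\ref{lem:mult} a multiplier exists, and \eqref{eq:Q} gives \eqref{eq:pos} at every zero of $\varphi_i$. So every solution of $(RP)$ is continuous on $I^\circ$. If it is $W$-valued, it is constant on each component. The other assertions follow from Lemma~\ref{lem:relax}, since an $L^1$ limit of a minimizing sequence would solve $(P)$.

(b) Let $w$ solve $(RP)$. Suppose that $\Omega=\{\eta\le w_i\le1-\eta\}$ has positive measure for some $i$ and $\eta>0$. Fix a density point $\tau\in I^\circ$ of $\Omega$. The constants below may depend on $\tau$, but not on the small number $\rho>0$.

\emph{Step 1: a short variation.} Choose a function $\tilde v$, supported in $[\tau,\tau+\rho]$ and constant on each of $r+1$ equal subintervals, such that $\|\tilde v\|_\infty=1$ and $v=1_\Omega\tilde v$ satisfies
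\[
\int_I\varphi_i^kv=0,\qquad k=1,\dots,r.
\]
This is possible because there are $r$ homogeneous equations in $r+1$ unknowns. By Lemma~\ref{lem:known}(1), scaling and finite dimensionality, $\int\tilde vI_+\tilde v\ge2c_0\rho^{1+\alpha}$ with $c_0=c_0(\alpha,r)>0$. Since $\|v-\tilde v\|_{L^1}=o(\rho)$, for small $\rho$ we have
\begin{equation}\label{eq:energy}
\int vI_+v\ge c_0\rho^{1+\alpha}.
\end{equation}

Let $y=(\mathrm{Id}-\cT)^{-1}I_+(vG_i)$, so that $y=y(0)+I_+(\Phi_xy+vG_i)$. Lemma~\ref{lem:known}(4) gives $\|y\|\le E_\alpha(K_1)\|y(0)\|+CI_+|v|$. We also have $\|y(0)\|\le K_2\max_j\|y(t_j)\|$ and $I_+|v|(t_j)=O(\rho)$. By (H2), $y(0)=O(\rho)$. Consequently $y=O(\rho)$ on $[0,\tau]$, and
\[
\|y(t)\|\le C\rho(\rho+|t-\tau|)^{\alpha-1}\quad\text{on }I.
\]
The equation for $y$ then gives $y=G_i(\tau,x(\tau))I_+v+O(\rho+\rho^{2\alpha})$ on $[\tau,\tau+\rho]$. Since $p^k$ is integrable on $I$ and H\"older near $\tau$, we obtain
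\begin{gather*}
\int_Iv\langle a_i^k,y\rangle=Q^k_{ii}(\tau)\int vI_+v+O(\rho\,\omega(\rho)),\\
\int_I(1+\|p^k\|)\|y\|^2+\max_j\|y(t_j)\|^2=O(\rho\,\omega(\rho)).
\end{gather*}

\emph{Step 2: a second order condition.} We use parabolic variations, as in \cite{BT}. Let $\mathbf e_i$ be the $i$th unit vector. For $w'\in\cW$, $s\ge0$ and small $\theta>0$, the control
\[
w_\theta=(1-\theta^2s)(w+\theta v\mathbf e_i)+\theta^2sw'
\]
belongs to $\cW$. By \eqref{eq:lin}, $x_{w_\theta}-x=\theta y+O(\theta^2)$. Hence \eqref{eq:incr} and Step~1 give
\[
\limsup_{\theta\downarrow0}\frac{J_k(w_\theta)-J_k(w)}{\theta^2}\le s\int_I\varphi^k\cdot(w'-w)+d_k,\qquad
d_k=Q^k_{ii}(\tau)\int vI_+v+C\rho\,\omega(\rho),
\]
with $C$ independent of $s$ and $w'$. As $s$ and $w'$ vary, the vectors of right sides form a convex subset of $\R^r$. By optimality it misses the open negative orthant. So there is a probability vector $\lambda$ such that
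\[
s\int_I\varphi\cdot(w'-w)+\sum_k\lambda_kd_k\ge0\qquad(s\ge0,\ w'\in\cW).
\]
Letting $s\to\infty$ shows that $\lambda$ is a multiplier. Thus $\varphi_i=0$ a.e.\ on $\Omega$, and $\varphi_i(\tau)=0$ by continuity. By \eqref{eq:Q}, $Q_{ii}(\tau)\le-\eta_0$, where $\eta_0=-\max_k\kappa_ic_{ki}(\tau)>0$. Taking $s=0$ and using \eqref{eq:energy}, we get
\[
0\le-\eta_0c_0\rho^{1+\alpha}+C\rho\,\omega(\rho).
\]
This is false for small $\rho$, because $\omega(\rho)=o(\rho^\alpha)$. Hence $w$ is $W$-valued.

\emph{Step 3: strong convergence.} A minimizing sequence has a subsequence $w^{(l)}$ converging weakly$^*$ to a solution $w$ of $(RP)$. As $w$ is $W$-valued, $\int_I|w_i^{(l)}-w_i|=\int_I(w_i^{(l)}-w_i)(1-2w_i)\to0$.
\end{proof}

\begin{remark}
For $r\ge2$ the functionals of \cite{DNT} have $n=r$ and $c_{ki}=0$ for $k\neq i$, so Theorem~\ref{thm:sign} does not apply to them as it stands. Theorem~\ref{thm:lower} does. If (H3) holds and $\kappa_ic_{ii}\ge\eps$ for all $i$, then by \eqref{eq:Q} it applies to every control with $\lambda_i>0$, with $\lambda_i\eps$ in place of $\eps$. For at least one control, $\lambda_i\ge1/r$.
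\end{remark}

We now show that the order $\ell_\alpha(\eps)$ cannot be improved. For $A>0$ and $0\le\eps<1$, consider the scalar problem
\begin{equation}\label{eq:ex}
\begin{gathered}
{}^CD^\alpha x=w(1-\eps x),\qquad x(0)=0,\qquad w(t)\in\{0,1\},\\
\int_0^1\Big(cw-Ax-\frac{x^2}2\Big)dt\longrightarrow\inf,\qquad c=\frac{2^{-\alpha}A}{\Gamma(1+\alpha)}.
\end{gathered}
\end{equation}
It has the form \eqref{eq:sob} with $L=M=1$, $E=0$ and $U(x)=\{(0,0),(1-\eps x,1)\}$. The first coordinate of the control drives the state, and the second is charged at the price $c$. Thus $\eps$ is the Lipschitz constant of $U$. For fixed $A$, hypotheses (H1)--(H2) hold uniformly in $\eps$, and (H3) holds with $\kappa=\eps$.

\begin{theorem}\label{thm:sharp}
For every $0<\alpha<1$ there are $A,C>0$ and $\eps_0\in(0,1)$ such that, for $0<\eps\le\eps_0$, problem \eqref{eq:ex} has no solution, and every solution $w$ of its relaxation equals $1$ on $[0,1/4]$, equals $0$ on $[3/4,1]$, and satisfies
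\[
C^{-1}\ell_\alpha(\eps)\le\operatorname{meas}\{t:0<w(t)<1\}\le C\ell_\alpha(\eps).
\]
For the same $A$ and $\eps=0$, problem \eqref{eq:ex} has a solution. For $\alpha=1$ it has a solution for all $A>0$ and $0\le\eps<1$.
\end{theorem}

\begin{proof}
\emph{Step 1: the switching function.} Let $w$ solve the relaxed problem. Then $p=-I_-(A+x+\eps wp)$ and $\varphi=c+p(1-\eps x)$. Put $y=I_-(1_II_+w)$. Since $x=I_+w-\eps I_+(wx)$ on $I$,
\begin{equation}\label{eq:phi}
\varphi(t)=A\,\frac{2^{-\alpha}-(1-t)^\alpha}{\Gamma(1+\alpha)}-y(t)+\eps e(t),\qquad
e=I_-\big(1_II_+(wx)\big)-I_-(wp)-px .
\end{equation}
The function $y$ is bounded in terms of $\alpha$ alone. There are no nodes, so $x$, $p$ and $e$ are bounded in $C^{0,\alpha}(I)$ by a constant $C_A$ that depends only on $A$ and $\alpha$. If $A$ is large and then $\eps_0$ is small, $\varphi<0$ on $[0,1/4]$ and $\varphi>0$ on $[3/4,1]$. Let $s_0$ and $s_1$ be the first and the last zero of $\varphi$, and let $d=s_1-s_0$. Then $w=1$ a.e.\ on $[0,s_0]$ and $w=0$ a.e.\ on $[s_1,1]$. We shall bound $d$, and may assume that $d>0$.

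\emph{Step 2: the increment of $y$.} The kernel of the map $w\mapsto y$ is
\[
\int_0^{1-\max\{t,s\}}\gamma(\sigma)\gamma(\sigma+|t-s|)\,d\sigma .
\]
Let $N(u)=\int_0^1\gamma(\sigma)\gamma(\sigma+u)\,d\sigma$, which is decreasing and locally integrable on $[0,\infty)$. The difference between $N(|t-s|)$ and the kernel is Lipschitz in $t\in[1/4,3/4]$, uniformly in $s\in I$. Indeed, $\sigma+|t-s|\ge1/4$ on the omitted range of integration, and the lower limit of that range depends on $t$ only when it equals $1-t\ge1/4$. Therefore
\[
y(s_0)-y(s_1)\ge\int_I\big[N(|s_0-s|)-N(|s_1-s|)\big]w(s)\,ds-C_\alpha d.
\]
Write $\overline N(u)=\int_0^uN$. The part of the integral over $[0,s_0]$ equals
\[
\overline N(d)+\overline N(s_0)-\overline N(s_1)\ge\overline N(d)-dN(1/4).
\]
On $[s_0,s_1]$ the bracket is negative only on the right half, so this part is at least $\overline N(d)-2\overline N(d/2)$. The remaining part vanishes. Since $2\overline N(d)-2\overline N(d/2)\ge dN(d)$, we obtain
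\[
y(s_0)-y(s_1)\ge dN(d)-C'_\alpha d .
\]

\emph{Step 3: the two bounds.} The first term of \eqref{eq:phi} has derivative at least $A/\Gamma(\alpha)$. Hence
\[
0=\varphi(s_1)-\varphi(s_0)\ge\Big(\frac A{\Gamma(\alpha)}-C'_\alpha\Big)d+dN(d)-C_A\eps d^\alpha .
\]
As $C'_\alpha$ does not depend on $A$, we may suppose that $A$ was chosen so that the first coefficient is at least $1$ and $c\ge1$. Moreover, $N(d)\ge2^{\alpha-1}\Gamma(\alpha)^{-2}\int_d^1\sigma^{2\alpha-2}d\sigma$. It follows that
\begin{equation}\label{eq:upper}
\omega(d)\le C\eps d^\alpha .
\end{equation}
For $\eps>0$ this gives $d\le C\ell_\alpha(\eps)$, which is the upper bound. Since $\kappa c\ge\eps$, Theorem~\ref{thm:sign}(a) with $\Lambda=[1/5,4/5]$ gives the lower bound. In particular, no relaxed solution is $W$-valued, so \eqref{eq:ex} has no solution.

\emph{Step 4: the cases $\eps=0$ and $\alpha=1$.} For $\eps=0$, inequality \eqref{eq:upper} is impossible. Thus $d=0$ and $w$ solves \eqref{eq:ex}. For $\alpha=1$, the relaxed problem has a solution by weak$^*$ compactness, and the classical maximum principle gives \eqref{eq:min} with $p'=A+x+\eps wp$. Since $0\le x\le1$,
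\[
\varphi'=p'(1-\eps x)-\eps pw(1-\eps x)=(A+x)(1-\eps x)>0 .
\]
Hence $\varphi$ has at most one zero, and $w$ is $W$-valued.
\end{proof}

\section{Conclusions}\label{sec:6}

For every order $0<\alpha<1$, relaxation theorems with mixed constraints cannot in general be improved to existence for $(P)$ or to strong convergence of the controls. This is so even for a scalar autonomous problem with polynomial data, concave state cost and arbitrarily weak dependence of the constraint on the state, whose integer order counterpart is solvable. Under (H1)--(H3), both improvements hold when all the products $\kappa_ic_{ki}$ are negative. When they are at least $\eps>0$, a solution of $(P)$ can switch only at the nonlocal nodes. A relaxed optimal control then needs a time of order at least $\ell_\alpha(\eps)$ to pass between off and on in a fixed compact subinterval of $I^\circ$, and this order is attained. We have not treated infinite control sets or nonlocal terms that depend on the control, and we do not know whether the angle in \eqref{eq:sector} is optimal for nonsymmetric couplings.

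\end{document}
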